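# Cardinality Spectra of Nested Sets with Bounded Universal Quantifiers and Stratified Counting: Computable at Depth Two, Not at Depth Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded universal quantifiers over finite sets can be expressed in SMT with filters and products, but the decidability result of Mohamed et al. for this encoding excludes nested sets and cardinality. We study constraints that have both. We assume that atoms carry only equality, that only variables are tested for membership, and that sizes at different nesting levels are not compared. For sets of sets, we compute a Presburger formula for the possible sizes of the outermost sets.

The core is an algorithm that takes any Presburger condition on the intersection sizes of $k$ finite sets and decides whether there are arbitrarily large families in which every $k$ members satisfy it. It rests on a de Finetti theorem with no error term: every long enough sequence of random variables over a fixed finite alphabet has a long subsequence whose $k$-dimensional marginals are exactly those of a mixture of piecewise i.i.d. sequences with at most $4k$ break points. With one more level of nesting, it is undecidable whether the outermost set has bounded size.

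## I. Introduction

Specifications often speak about sets of sets, such as the quorums of a distributed protocol, the roles of an access policy, or the words of a code. A typical requirement says that any two or three members of the family overlap by a prescribed amount. A typical question is how many members the family can then have.

Mohamed et al. [1] express bounded universal quantifiers with the filter and product operators of a theory of finite relations, and give a decision procedure for the resulting constraints. Two of the extensions they leave open are nested sets and the cardinality operator. We consider the two together and ask for the *spectrum* of a constraint, the set of sizes that its outermost sets can take. The spectrum is what one needs to maximize a cardinality, to eliminate the set variables, or to check that a specification can be met for every value of a size parameter. Satisfiability only asks whether the spectrum is empty, which is much easier (Remark 1).

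To see the difficulty, let $F$ be a family of subsets of a finite set $W$, and impose one of the following on all distinct $X,Y\in F$.

- $100\,|X\triangle Y|\ge 51\,|W|$. Then $|F|\le 51$ by Plotkin's bound [10].
- $2\,|X\triangle Y|>|W|$. Simplex codes show that $|F|$ is unbounded.
- $|X\triangle Y|=3$. Then $|F|\le2$ by parity. With 4 in place of 3, $|F|$ is unbounded.
- $|X|\ge2|Y|$ or $|Y|\ge2|X|$. Then $|F|$ is unbounded.

The usual method for such questions normalizes the sizes, passes to a limit, and obtains a mixture of i.i.d. sequences. This explains only the first example. No such mixture satisfies the second inequality, the third example depends on integrality, and the fourth has no common normalization. A single constraint can combine all of these effects.

Our **contributions** are:

1. An algorithm that decides whether a Presburger condition on the intersection sizes of $k$ sets holds throughout arbitrarily large families (Theorem 2). Qualitative Plotkin-type and sunflower-type statements given by such conditions are therefore decidable.
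2. An exact de Finetti theorem for marginals of fixed dimension over a finite alphabet (Theorem 1 and Corollary 1).
3. An algorithm that computes the spectrum of any constraint on sets of sets over uninterpreted atoms, under Conditions 1 and 2 below (Theorem 3).
4. Proofs that no such algorithm exists at nesting depth three, or at depth two when sizes from different levels may be compared (Theorem 4 and Proposition 4).

### A. Related Work

Flat sets with cardinality constraints are decidable even with quantifiers [3], and are supported in SMT [2]. Cristiá and Rossi [4] decide quantifier-free cardinality constraints over nested sets. Spectra of universal sentences without interpreted predicates go back to Ramsey [6], and Wies et al. [5] use computable spectra to combine decision procedures.

Bergsträßer et al. [8] decide whether a graph definable in linear arithmetic has an infinite clique. Bukh and Matoušek [9] decide Erdős–Szekeres-type statements about sequences of reals, and we borrow from them the idea of sorting quantities by order of magnitude. In both works a vertex is a fixed number of numbers. In our setting every group of at most $k$ vertices has its own intersection sizes, and all of these must be realized by one family.

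The closest results come from coding theory. Wang et al. [11] and Zhang et al. [12] combine Ramsey's theorem with completely positive tensors to characterize when codes of positive rate exist for general adversarial channels. Their criterion concerns normalized sizes and does not detect the unbounded families in the second example. The classical finite forms of de Finetti's theorem either have an error term [13] or use signed mixtures [14].

We use the finite length theorem of Bojańczyk et al. [15]. Our local systems resemble the orbit-finite linear programs of [16], which have unordered indices and finitely supported solutions. The reduction to invariant solutions follows [17], and our signed average is modelled on integration against the Euler characteristic [18]. Our undecidability proof is related to that of Hatami and Norine [19], and it uses parts of dyadic measure as in the theory of finitely forcible graph limits [20].

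## II. Formal Preliminaries

We write $[n]$ for $\{1,\dots,n\}$. A *subword* of a word is obtained by deleting letters.

### A. A Language of Nested Finite Sets

The language $\mathcal N_h$ of *depth* $h$ has an infinite sort $A_0$ of atoms, equipped only with equality, and sorts $A_{j+1}=\mathsf{Set}(A_j)$ of finite sets for $j<h$. Set terms are built from variables and $\varnothing$ with $\cup$, $\cap$ and $\setminus$. There are also relation variables of any arity over $A_{h-1}$. The atomic formulas are equalities, memberships, and linear inequalities and congruences over integer variables and sizes $|s|$. We impose two conditions.

**Condition 1** (stratified counting). Each level $j\ge1$ has its own integer sort $\mathsf{Int}_j$. The size of a term of sort $A_j$ has sort $\mathsf{Int}_j$, and each arithmetic atomic formula uses a single integer sort.

**Condition 2.** In memberships $x\in s$ and $\langle x_1,\dots,x_r\rangle\in R$, the terms $x$ and $x_i$ are variables.

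A *constraint* is built from atomic formulas and their negations with $\wedge$, $\vee$ and bounded universal quantifiers $\forall x\in s$. If $F_1,\dots,F_p$ are its variables of sort $A_h$, its *spectrum* is the set of vectors $(|F_1|,\dots,|F_p|)$ in its models.

The language $\mathcal N_2$ covers the decidable fragment of [1] when the elements are sets of atoms and the filter predicates are quantifier-free conditions on those sets and their sizes. To see this, add a variable of sort $A_2$ containing all elements in use. An equation between terms with filters and products then says that two quantifier-free formulas agree on all tuples over that variable. A disequation is witnessed by fresh variables.

### B. Unbounded Formulas

Fix a finite alphabet $\Sigma$ and $k\ge1$. A *weighting of size $n$* is a function $m:\Sigma^n\to\mathbb R$, and we write $m(f)=\sum_w m(w)f(w)$. For a set $J$ of positions, $w|_J$ is the word read at these positions in increasing order. For $\rho:\Sigma^k\to\mathbb Z$ and $|J|=k$, let $\rho_J(w)=\rho(w|_J)$.

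**Definition 1.** Let $\varphi$ be a Presburger formula with variables $z_u$, $u\in\Sigma^k$. A *solution of size $n\ge k$* is a weighting $m:\Sigma^n\to\mathbb N$ such that, for every $k$-subset $J$ of $[n]$, the values
$$z_u=\sum_{w:\ w|_J=u}m(w)$$
satisfy $\varphi$. The formula is *unbounded* if it has solutions of every size.

For $\Sigma=\{0,1\}^d$, a weighting with values in $\mathbb N$ describes a sequence of $n$ tuples, each consisting of $d$ subsets of a finite ground set. Each atom has a word that records which sets contain it, and $m(w)$ counts the atoms with word $w$. The $z_u$ are the sizes of the Venn regions of $k$ of the tuples. For $k\ge2$, the formula can require the tuples to be distinct and can impose a condition in every order. Definition 1 therefore includes the corresponding question about unordered families.

### C. Homogeneous Measures and Templates

Let $G$ be the group of order automorphisms of $\mathbb Q$, and let $G_I$ be the pointwise stabilizer of a finite set $I$. The group acts on $\Omega=\Sigma^{\mathbb Q}$. A *cylinder on $I$* is a subset of $\Omega$ obtained by prescribing the letters at all positions of $I$. A function $\Omega\to\mathbb R$ is *simple* if it depends on finitely many positions. Let $V$ be the span of the functions that depend on at most $k$ positions.

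We write $\mathbb R^*$ for an elementary extension of the ordered real field with a predicate for $\mathbb Z$ and constants for all reals. The next lemma is the standard consequence of Ramsey's theorem and compactness [21].

**Lemma 1.** Fix a set of symbols $x$, each with an arity. Suppose that for every $N$ we are given reals $x(J)$ for the subsets $J\subseteq[N]$ of the appropriate sizes. Then there are $\mathbb R^*$ and values $x(J)\in\mathbb R^*$, for $J\subset\mathbb Q$, with the following properties.

1. The truth of a first-order statement about finitely many values does not change when the indices are moved by an element of $G$.
2. If such a statement holds for every $N$ at every increasing choice of indices in $[N]$, then it holds at every increasing choice in $\mathbb Q$.

**Definition 2.** A *homogeneous measure* is a linear map $\Lambda$ from the simple functions to a totally ordered real vector space such that $\Lambda(f)\ge0$ whenever $f\ge0$, and $\Lambda(gf)$ has the same sign as $\Lambda(f)$ for all $f$ and all $g\in G$.

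Nonnegative weightings of all sizes yield a homogeneous measure with values in $\mathbb R^*$. To obtain it, apply Lemma 1 with one symbol for each word $u$, whose value at $J$ is the weight of $\{w: w|_J=u\}$.

The *support* $K$ of $\Lambda$ is the complement of the union of the cylinders of measure zero. It is closed and $G$-invariant. By compactness, a cylinder has positive measure iff it meets $K$. The *language* $L$ of $K$ consists of the words $w|_I$ with $w\in K$ and $I$ finite. It is closed under subwords.

**Definition 3.** A *template of length $r$* is a sequence $\tau=(p_0,b_1,p_1,\dots,b_r,p_r)$ of probability vectors $p_t$ on $\Sigma$ and letters $b_t$. For $s\in\mathbb R^r$, let $P_{\tau,s}$ be the product measure on $\Omega$ whose factor at $i$ is determined by the least $t$ with $i\le s_t$. The factor is $p_{t-1}$ if $i<s_t$, and the point mass at $b_t$ if $i=s_t$. If there is no such $t$, the factor is $p_r$.

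Thus $P_{\tau,s}$ is i.i.d. between its break points. Allowing tuples $s$ that are not increasing will simplify the algorithm. On the positions $[n]$, we may always take $s\in H_n^r$, where
$$H_n=\{\tfrac12,1,\tfrac32,\dots,n,n+\tfrac12\}.$$

A template is *deterministic* if every $p_t$ is a point mass. In that case we identify $p_t$ with a letter and $P_{\tau,s}$ with a point of $\Omega$. The *language of $\tau$* is
$$(\operatorname{supp}p_0)^*\,\{b_1,\varepsilon\}\,(\operatorname{supp}p_1)^*\cdots\{b_r,\varepsilon\}\,(\operatorname{supp}p_r)^* .$$
We say that $\tau$ *lies in $K$* if its language is contained in $L$. Then every $P_{\tau,s}$ is concentrated on $K$.

## III. An Exact de Finetti Theorem

**Theorem 1.** For all $\Sigma$ and $k$ there is a number $t_0$ with the following property. For every homogeneous measure $\Lambda$ with support $K$, there is a set $T$ of at most $t_0$ templates, of length at most $4k$ and lying in $K$, such that every $f\in V$ with
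$$P_{\tau,s}(f)\ge0\quad\text{for all }\tau\in T\text{ and all }s$$
either vanishes on $K$ or satisfies $\Lambda(f)>0$.

The proof treats each order of magnitude of $\Lambda$ separately. Each one gives an ordinary measure, which may have infinite mass, so we first describe such measures.

Fix a finite $J\subset\mathbb Q$. A *step measure* is a product probability measure $P$ on $\Omega$ for which there is a finite $S\supseteq J$ such that the factors of $P$ are point masses on $S$ and are constant on each interval of $\mathbb Q\setminus S$. Let $S(P)$ be the least such set. The *template of $P$* is the one with break points $S(P)$.

**Lemma 2.** Let $U\subseteq\Omega$ be open and $G_J$-invariant. Let $\nu$ be a $G_J$-invariant Borel measure on $U$ that is finite on the cylinders contained in $U$. There is a $G_J$-invariant measure $\kappa$ on the step measures such that, for every cylinder $C\subseteq U$ on a set $I\supseteq J$:

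1. $\nu(C)=\int P(C)\,d\kappa(P)$;
2. $\kappa$-almost every $P$ with $P(C)>0$ has $S(P)\subseteq I$.

The proof is in Appendix A. We also use three published results.

- *Least supports* [22]. If $G_I$ and $G_{I'}$ fix an element of a $G$-set, then so does $G_{I\cap I'}$.
- *Finite length* [15, Lemma IV.10]. For finite $J$, chains of $G_J$-invariant subspaces in the vector space with basis $\Sigma^k\times\binom{\mathbb Q}{k}$ have bounded length. The same then holds in its quotient $V$.
- *Richter's theorem* [23, Theorem 1.24]. Given a measure and a $d$-dimensional space of integrable functions, some nonnegative measure supported on at most $d$ points gives all these functions the same integrals. By restricting the space, the points can be chosen in any set of full measure.

*Proof of Theorem 1.* Put $\|f\|=\Lambda(|f|)$, and write $f\preceq f'$ if $\|f\|\le a\|f'\|$ for some real $a$. This is a $G$-invariant total preorder on the simple functions, and each set $\{f:f\preceq f'\}$ is a subspace. A *scale* is an equivalence class of functions $f\in V$ with $\|f\|>0$. These are the functions in $V$ that do not vanish on $K$.

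*Step 1: the scales form boundedly many orbits.* Let $c$ be the scale of a function that depends on the positions $I$. Then $G_I$ fixes $c$, so $c$ has a least support $J_c\subseteq I$. The least support of $gc$ is $gJ_c$. As $g$ ranges over the automorphisms mapping $I$ into $[n]$, the number of distinct sets $gJ_c$ is at least a positive constant times $n^{|J_c|}$ for large $n$. The same bound holds for the number of scales $gc$.

Functions of distinct scales are linearly independent, and the functions in $V$ that depend only on $[n]$ form a space of dimension $O(n^k)$. Therefore $|J_c|\le k$.

Put $J=[k]$. Every orbit now contains a scale fixed by $G_J$. The scales fixed by $G_J$ define a strict chain of $G_J$-invariant subspaces of $V$, so their number is bounded in terms of $\Sigma$ and $k$.

*Step 2: each such scale gives an invariant measure.* Let $G_J$ fix the scale of $f_0$. Let $U$ be the union of the cylinders $C$ with $1_C\preceq f_0$. This set is $G_J$-invariant. By compactness, a simple function $h$ satisfies $h\preceq f_0$ iff it vanishes outside $U$. For these functions put
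$$\nu(h)=\sup\{a\in\mathbb R: a\|f_0\|\le\Lambda(h)\}.$$
This functional is linear and nonnegative, so it defines a Borel measure on $U$ that is finite on cylinders.

For $g\in G_J$, homogeneity gives $\nu(gh)=\theta(g)\nu(h)$, where $\theta(g)=\nu(|gf_0|)>0$. The map $\theta$ is a homomorphism to the positive reals. If $f_0$ depends on the positions $I_0$, then $\theta(g)$ depends only on the order type of the pair $(I_0,gI_0)$. So $\theta$ has finite image and must be trivial. Hence $\nu$ is $G_J$-invariant, and Lemma 2 provides $\kappa$.

A cylinder that is null for $\Lambda$ is contained in $U$ and null for $\nu$. It is therefore null for almost every $P$. There are countably many cylinders, so the template of almost every $P$ lies in $K$.

*Step 3: the choice of $T$.* Fix $S\supseteq J$ with $|S\setminus J|\le2k$, and fix the letters at $S$. The corresponding part of $\kappa$, on which $S(P)=S$, is a measure on tuples $(p_0,\dots,p_{|S|})$. By invariance it depends only on the letters and on the order type of $S$ over $J$.

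For each of these boundedly many cases, apply Richter's theorem to the integrable polynomials of degree at most $2k$, choosing points whose templates lie in $K$. Call the resulting step measures *selected*, for every placement of $S$ of the given order type.

Let $T$ contain the templates of all measures $P(\,\cdot\mid D)$, where $P$ is selected for one of the scales fixed by $G_J$, and $D$ is a cylinder on at most $k$ positions with $P(D)>0$. These templates lie in $K$ and have length at most $k+2k+k$. Their number is bounded in terms of $\Sigma$ and $k$.

*Step 4: the conclusion.* Let $f$ satisfy the hypothesis and not vanish on $K$. After applying an element of $G$, we may assume that $G_J$ fixes its scale. Take $U$, $\nu$ and $\kappa$ for this scale, and let $f$ depend on the positions $I\supseteq J$. Both $f$ and $f^2$ vanish outside $U$, and $\nu(f^2)>0$.

Let $h$ be $f$ or $f^2$. Then $\nu(h)=\int P(h)\,d\kappa$, and by Lemma 2(2), almost every $P$ with $S(P)\not\subseteq I$ has $P(h)=0$.

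Next, fix $S\subseteq I$ with $|S\setminus J|>2k$. For $A\subseteq S\setminus J$, choose $g_A\in G_{S\setminus A}$ that moves each point of $A$ slightly to the left, without reaching another point of $I$. If $A\neq\varnothing$, then $g_AS\not\subseteq I$. By invariance of $\kappa$, we then have $(g_AP)(h)=0$ for almost every $P$ with $S(P)=S$.

On $I$, the measure $g_AP$ is obtained from $P$ by replacing the factor at each point of $A$ with the vector to its right. Hence $\sum_A(-1)^{|A|}g_AP$ is, on $I$, a product with more than $2k$ factors of total mass zero. It annihilates every function of at most $2k$ positions, and so annihilates $h$. Thus $P(h)=0$ for almost every $P$ with $S(P)=S$.

Only the parts of $\kappa$ treated in Step 3 remain. On each of them $P(h)$ is an integrable polynomial of degree at most $2k$. So there are finitely many selected measures $P$ and numbers $a_P>0$ with
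$$\nu(f)=\sum_P a_PP(f),\qquad \nu(f^2)=\sum_P a_PP(f^2).$$

By hypothesis, $P(f1_D)\ge0$ for each of these $P$ and every cylinder $D$ on $k$ positions. Summing over the cylinders on a fixed set of positions gives $P(f)\ge0$. If $P(f)=0$, then all the numbers $P(f1_D)$ vanish. Since $f$ is a linear combination of the functions $1_D$, this implies $P(f^2)=0$. But $\nu(f^2)>0$, so some $P(f)$ is positive. Therefore $\nu(f)>0$, and hence $\Lambda(f)>0$. ∎

The theorem has the following finite form.

**Corollary 1.** For all $\Sigma$, $k$ and $n\ge k$ there is $N$ with the following property. For every probability distribution on $\Sigma^N$, there are $n$ coordinates on which all $k$-dimensional marginals equal those of a single mixture of measures $P_{\tau,s}$. The mixture uses at most $t_0$ templates, each of length at most $4k$.

*Proof.* The existence of such a mixture on $n$ given coordinates is a first-order property of their marginals. Suppose there is a counterexample for every $N$. Lemma 1 then gives a homogeneous measure $\Lambda$ with values in $\mathbb R^*$ for which the property fails on $[n]$.

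Take $T$ from Theorem 1, and restrict the measures $P_{\tau,s}$ to the functions in $V$ that depend only on $[n]$. They generate a polyhedral cone. This cone is cut out by finitely many functions $f$, each nonnegative on all the generators. Theorem 1 gives $\Lambda(f)\ge0$ for each of them. So the restriction of $\Lambda$ is a nonnegative combination of the generators over $\mathbb R^*$. The coefficients sum to 1 because $1\in V$. This is a contradiction. ∎

## IV. Decidability of Unboundedness

For each $n$, the existence of a solution of size $n$ is a Presburger sentence. So we can search for a size at which $\varphi$ has no solution. What is missing is a finite witness for unboundedness.

Eliminate the quantifiers of $\varphi$ and put it in disjunctive normal form. By Ramsey's theorem, $\varphi$ is unbounded iff one of its disjuncts is. We may thus assume that $\varphi$ requires, for all $J$,
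$$m(\rho_J)\ge b_\rho\quad(\rho\in\mathcal R),\qquad m(\rho_J)\equiv b'_\rho \pmod q\quad(\rho\in\mathcal R'),\tag{1}$$
where $\mathcal R$ and $\mathcal R'$ are finite sets of functions $\Sigma^k\to\mathbb Z$.

### A. Certificates

A certificate has an integer part and a real part. The integer part meets the congruences and fixes the quantities that stay bounded, but it may give some words negative weight. Adding a large multiple of the real part repairs these weights and meets the remaining inequalities.

A *face* of a deterministic template is obtained by replacing one letter $b_t$ with the letter $p_t$.

**Definition 4.** A *certificate* for (1) consists of:

- a set $\mathcal R_\infty\subseteq\mathcal R$, and integers $e_\rho\ge b_\rho$ for $\rho\in\mathcal R\setminus\mathcal R_\infty$;
- a finite set $T$ of templates, and a subset $T_0$ of deterministic ones;
- a finite set $T_1$ of deterministic templates, disjoint from $T$ and with all its faces in $T_0$, and numbers $c_\tau\in\mathbb N$ for $\tau\in T_1$.

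The following must hold for every $n$, where $s$ ranges over $H_n^r$ and $r$ is the length of $\tau$.

**(C1)** There are reals $z_\tau(s)>0$, for $\tau\in T$, such that $m'=\sum z_\tau(s)P_{\tau,s}$ satisfies $m'(\rho_J)>0$ for $\rho\in\mathcal R_\infty$ and $m'(\rho_J)=0$ for $\rho\in\mathcal R\setminus\mathcal R_\infty$, for all $k$-subsets $J$ of $[n]$.

**(C2)** There are integers $y_\tau(s)$, for $\tau\in T_0\cup T_1$, such that $m^0=\sum y_\tau(s)P_{\tau,s}$ satisfies the congruences in (1) and $m^0(\rho_J)=e_\rho$ for $\rho\in\mathcal R\setminus\mathcal R_\infty$, for all such $J$. Moreover, $y_\tau(s)=c_\tau$ whenever $\tau\in T_1$ and $s$ is a strictly increasing tuple of integers.

To check these conditions for all $n$ at once, we use *local systems*. A local system has finitely many symbols $x$, each with an arity, and finitely many linear conditions. A condition of arity $r$ is an equation or strict inequality in unknowns $x(J)$, where $J\subseteq[r]$ and $|J|$ is the arity of $x$. The *instance of size $n$* consists of the copies of these conditions under all increasing maps $[r]\to[n]$. The system is *always solvable* if each instance has a solution.

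**Lemma 3.**

1. It is decidable whether a local system of equations with integer coefficients is always solvable over $\mathbb Z$.
2. For a local system without constant terms, one can compute a first-order formula in its coefficients that holds in the real field iff the system is always solvable over $\mathbb R$.

The proof is in Appendix B.

**Proposition 1.** The formulas (1) that have a certificate are recursively enumerable.

*Proof.* We express (C1) and (C2) as local systems. The functions $1$, $[s<i]$ and $[s=i]$, for $i\in[n]$, form a $\mathbb Z$-basis of the integer functions on $H_n$. Their products, with one factor for each coordinate, form such a basis on $H_n^r$. Each product is determined by one of finitely many shapes and a set $J$ of at most $r$ indices.

For each template, take as unknowns the sums of these basis functions against its weights. This change of variables is bijective over $\mathbb Z$ and over $\mathbb R$. Each requirement then becomes local.

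- The value $P_{\tau,s}(\rho_J)$ depends only on the position of each $s_t$ relative to $J$. As a function of $s$, it is therefore a combination of basis functions with indices in $J$. The coefficients are integer polynomials in the probability vectors of $\tau$, and they do not depend on $J$ or $n$.
- Call a product of $r$ sets a *box* if each factor is a point of $[n]$ or a nonempty open interval with ends in $[n]\cup\{\pm\infty\}$. All weights are positive iff every box has positive total weight. The weight of a box is a fixed combination of unknowns indexed by its at most $2r$ ends.
- For a strictly increasing integer tuple $s$, the weight $y_\tau(s)$ is itself an unknown.
- Each congruence becomes an equation with one new symbol.

Now enumerate all the discrete data of a certificate, leaving only the probability vectors of $T\setminus T_0$ unspecified. Lemma 3(1) decides (C2). Lemma 3(2) and Tarski's decision procedure determine whether some choice of these vectors satisfies (C1). ∎

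### B. Soundness

**Proposition 2** (Soundness). If (1) has a certificate, then it is unbounded.

*Proof.* Fix $n$, and regard $m'$ and $m^0$ as weightings of size $n$. Suppose that $\tau\in T_1$ and that $s$ is not a strictly increasing tuple of integers. Then some $b_t$ is not used on $[n]$, so $P_{\tau,s}$ agrees there with $P_{\tau',s}$ for a face $\tau'\in T_0$. It follows that $m^0$ is negative only at words produced by $T_0$. The weighting $m'$ is positive at all these words.

Consider the nonnegative weightings that have the same support as $m'$ and satisfy the relations on $m'(\rho_J)$ in (C1). They form a nonempty set defined by homogeneous linear equations and strict inequalities with integer coefficients. This set contains a rational point, and hence an integer point $m''$. For a large integer $M$, the weighting $m^0+qMm''$ takes values in $\mathbb N$ and satisfies (1). ∎

### C. Completeness

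We need one fact about integer combinations.

**Lemma 4.** Let $K$ be the support of a homogeneous measure, with language $L$. There is $r_1$ such that, for every $n$ and every $u\in L\cap\Sigma^n$, the point mass at $u$ has the same $k$-dimensional marginals on $[n]$ as an integer combination of points $P_{\tau,s}$, where each $\tau$ is deterministic, lies in $K$, and has length at most $r_1$.

*Proof.* A subword-closed language is a finite union of products $E_1\cdots E_r$ in which each $E_t$ has the form $\Gamma^*$, with $\Gamma\subseteq\Sigma$, or $\{a,\varepsilon\}$ [26]. Write $L$ in this way, and let $r_1$ be $k$ plus the largest $r$ that occurs.

Choose $w\in K$ with $w|_{[n]}=u$. The finite subsets of $\mathbb Q$ are directed, so one product contains all finite subwords of $w$. By compactness, $\mathbb Q$ splits into $r$ consecutive convex pieces, possibly empty, such that the finite subwords of $w$ on the $t$-th piece belong to $E_t$.

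Let $v\in\Omega$ be constant on each piece, with a letter that $w$ uses there. For $A\subseteq[n]$, let $v^A$ agree with $w$ on $A$ and with $v$ elsewhere. All finite subwords of $v^A$ belong to $E_1\cdots E_r$. If $f$ depends on at most $k$ positions of $[n]$, Möbius inversion gives
$$f(u)=\sum_{B\subseteq[n],\ |B|\le k}\ \sum_{A\subseteq B}(-1)^{|B\setminus A|}f(v^A),$$
because the inner sum vanishes for $|B|>k$.

For $|A|\le k$, the point $v^A$ is constant between at most $r_1$ real break points, so it has the form $P_{\tau,s}$. At an irrational break point, choose $b_t=p_t$. The language of $\tau$ then consists of subwords of $v^A$, so $\tau$ lies in $K$. ∎

**Proposition 3** (Completeness). If (1) is unbounded, then it has a certificate.

*Proof.* Apply Lemma 1 to solutions of all sizes. We obtain a homogeneous measure $\Lambda$ that satisfies (1) and whose values on cylinders are nonnegative integers of $\mathbb R^*$.

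Let $\mathcal R_\infty$ consist of the $\rho\in\mathcal R$ for which $\Lambda(\rho_J)$ exceeds every real. For every other $\rho\in\mathcal R$, the value $\Lambda(\rho_J)$ is an ordinary integer $e_\rho\ge b_\rho$. Neither definition depends on $J$.

Let $\bar\Lambda$ be $\Lambda$ modulo the convex subspace of finite elements of $\mathbb R^*$. It is again a homogeneous measure. Let $K$ be its support and $L$ the language of $K$. A word belongs to $L$ iff its cylinders have infinite $\Lambda$-measure.

*The part outside $K$.* Let $C$ be a cylinder on $I$ whose word is not in $L$. On the clopen subsets of $C$, the measure $\Lambda$ takes values in $\mathbb N$. Its restriction to $C$ is therefore a sum of at most $\Lambda(C)$ unit point masses. Call the points that occur in this way *exceptional*. The mass of such a point is the least measure of a cylinder containing it, so these masses are $G$-invariant.

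The group $G_I$ permutes the finitely many exceptional points of $C$. By the pigeonhole principle, each interval of $\mathbb Q\setminus I$ contains $i<j$ such that $w_i=w_j$ for all these points $w$. The group $G_I$ is transitive on the increasing pairs of the interval, so each $w$ is constant there. Call $i$ a *jump* of $w$ if $w$ is not constant near $i$. We have shown that
$$w\text{ exceptional and }w|_I\notin L\ \Longrightarrow\ \text{all jumps of }w\text{ lie in }I.\tag{2}$$

By Higman's lemma [25], there are finitely many subword-minimal words outside $L$. So exceptional points have boundedly many jumps. They are exactly the points $P_{\tau,s}$ with $s$ a strictly increasing rational tuple and $\tau$ in a finite set $T_1$ of deterministic templates, where $s$ lists the jumps. Let $c_\tau$ be the mass of these points. No template of $T_1$ lies in $K$.

Every word in the language of a face of $\tau\in T_1$ occurs in $P_{\tau,s}$ at positions that avoid one of the jumps. By (2), the word is in $L$. So all faces lie in $K$.

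*The templates.* Take $r_1$ from Lemma 4, and increase it to bound the lengths in $T_1$. Let $T_0$ consist of all deterministic templates of length at most $r_1$ that lie in $K$. Let $T$ consist of $T_0$ and the templates that Theorem 1 provides for $\bar\Lambda$.

*Condition (C1).* Suppose it fails for some $n$. By Motzkin's transposition theorem, there is a function
$$f=-\sum_{\rho\in\mathcal R,\ J\subseteq[n]}\beta_{\rho,J}\,\rho_J$$
such that $\beta_{\rho,J}\ge0$ for $\rho\in\mathcal R_\infty$, such that $P_{\tau,s}(f)\ge0$ for all $\tau\in T$ and all $s$, and such that at least one of these inequalities is strict.

The value $\bar\Lambda(\rho_J)$ is positive for $\rho\in\mathcal R_\infty$ and zero for the other $\rho\in\mathcal R$. Hence $\bar\Lambda(f)\le0$, and Theorem 1 shows that $f$ vanishes on $K$. Then every $P_{\tau,s}(f)$ is zero. Also $\bar\Lambda(f)=0$, which forces $\beta_{\rho,J}=0$ for $\rho\in\mathcal R_\infty$. No inequality is strict, a contradiction.

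*Condition (C2).* Fix $n$. Let $\sigma$ be the weighting $\sum c_\tau P_{\tau,s}$ of size $n$, summed over $\tau\in T_1$ and strictly increasing tuples $s$ from $[n]$. By (2), $\Lambda$ and $\sigma$ agree on each word of $\Sigma^n\setminus L$.

These equations, the equations $\Lambda(\rho_J)=e_\rho$, and the congruences form a finite system with ordinary integer coefficients. It has an integer solution in $\mathbb R^*$, so it has a solution $m:\Sigma^n\to\mathbb Z$. The difference $m-\sigma$ is supported on $L$. By Lemma 4, it has the same $k$-dimensional marginals as an integer combination of points $P_{\tau,s}$ with $\tau\in T_0$. Adding $\sigma$ to this combination gives $m^0$. ∎

**Theorem 2.** Given $\Sigma$, $k$ and a Presburger formula $\varphi$, it is decidable whether $\varphi$ is unbounded.

*Proof.* Search in parallel for a size with no solution and for a certificate of some disjunct. By Propositions 1–3, exactly one of the searches succeeds. ∎

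Statements of sunflower type say that every large family of one kind contains a large subfamily of another kind.

**Corollary 2.** Given Presburger formulas $\varphi,\psi_1,\dots,\psi_l$ as in Definition 1, it is decidable whether the following holds. For every $n\ge k$ there is $N\ge n$ such that every solution of $\varphi$ of size $N$ restricts, on some $n$ coordinates, to a solution of some $\psi_j$.

*Proof.* If $\varphi\wedge\neg\psi_1\wedge\dots\wedge\neg\psi_l$ is unbounded, the statement fails. Otherwise, colour each $k$-subset by a formula $\psi_j$ that holds on it, or by "none". Monochromatic sets of the last colour have bounded size, so Ramsey's theorem proves the statement. ∎

## V. Spectra of Nested Set Constraints

### A. Computability at Depth Two

**Theorem 3.** Given a constraint $\Phi$ of $\mathcal N_2$, one can compute a Presburger formula that defines its spectrum.

*Proof.* Call the values of the free variables of sort $A_1$ *named*. Call the other members of $F_1\cup\dots\cup F_p$ *anonymous*. The *colour* of a member $X$ is $\{l: X\in F_l\}$. Let $a$ be the vector that counts the anonymous members of each colour.

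Equalities of sort $A_2$ and arithmetic formulas over $\mathsf{Int}_2$ contain no bound variables. Split into cases according to their truth values, the equalities between named sets, and the memberships of named sets in the $F_l$. Identify variables that name the same set.

In each case, $\Phi$ becomes a Presburger condition $\alpha(a)$ together with a constraint $\Psi$ that has no atomic formulas of those two kinds. The sizes $|F_l|$ are affine functions of $a$. So it suffices to compute the set $D$ of vectors $a$ that occur in models of $\Psi$.

Deleting an anonymous member from all the $F_l$ preserves $\Psi$. Indeed, the quantifiers are universal, and by Condition 2 no atomic formula changes its value on the remaining assignments. So $D$ is downward closed. By Dickson's lemma, it is a finite union of sets ${\downarrow}u=\{a:a\le u\}$, where $u$ has entries in $\mathbb N\cup\{\omega\}$.

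We show that ${\downarrow}u\subseteq D$ is decidable. The inclusion says that for every $n$ there is a model whose vector is $u$ with $\omega$ replaced by $n$. Encode such a model by $n$ tuples of sets. The $i$-th tuple lists the $i$-th anonymous member of each colour with entry $\omega$. It also lists the following parameters, which are the same for all $i$:

- the named sets and the anonymous members of the other colours;
- a singleton for each free variable of sort $A_0$;
- two sets for each variable of sort $\mathsf{Int}_1$, whose value is the difference of their sizes.

Choose $k\ge2$ to bound the number of quantifiers in $\Psi$ and the arities of its relations. By Ramsey's theorem, we may require that membership of a tuple in a relation depend only on which components it lists and on the order pattern of their indices. There are finitely many such rules, and we try each one.

Since $\Psi$ is universal, it holds iff it holds in every submodel spanned by $k$ indices and the parameters. In such a submodel, quantifiers over sets become finite conjunctions, and memberships in the $F_l$ and in the relations have known truth values. The remaining quantifiers range over atoms, which occur only in equalities and memberships. They can be replaced by Boolean combinations of lower bounds on the sizes of Venn regions.

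We add the requirements that the parameters are constant, that the singletons have size one, and that the named and anonymous sets are pairwise distinct. The result is a Presburger formula in the region sizes of $k$ tuples. We have ${\downarrow}u\subseteq D$ iff this formula is unbounded for some rule, which Theorem 2 decides.

We finish as in Valk and Jantzen [7]. Enumerate the finite unions $D'$ of sets ${\downarrow}u$. The test above decides whether $D'\subseteq D$. Applied to the finitely many minimal vectors outside $D'$, it also decides whether $D\subseteq D'$. The enumeration eventually reaches $D'=D$. ∎

**Remark 1.** The case split and the downward closure work at every depth, so spectra are always Presburger-definable. They also decide satisfiability at every depth. Only the finitely many minimal solutions of $\alpha$ need to be tested. For each of them we name all members, expand the quantifiers over them, and guess the equalities and relations between them. This lowers the depth by one. The argument gives no way to tell whether a spectrum is finite.

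### B. Undecidability at Depth Three

**Theorem 4.** Given a constraint of $\mathcal N_3$ with one variable $F$ of sort $A_3$ and no relation variables, it is undecidable whether its spectrum is finite.

*Proof.* It is undecidable whether a finite set of Wang tiles can tile the plane [27], or equivalently the quadrant $\mathbb N^2$. Fix such a set.

A *picture* consists of a set of points, labels on the points, and two symmetric relations $\sim$ and $\mathrm{Adj}$ on distinct points. A label is a tile together with a position in $(\mathbb Z/3)^2$. Write $i\to j$ if $\mathrm{Adj}(i,j)$ holds and the position of $j$ is that of $i$ plus $(1,0)$. Define $i\uparrow j$ in the same way with $(0,1)$.

A random picture is *good* if the following hold for all distinct $i,j,i',j'$.

(a) With probability one:

- $i$ has exactly one label;
- if $i\to j$ or $i\uparrow j$, then the two tiles match in that direction;
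- if $i\to j$ and $i\to j'$, then $j\sim j'$, and likewise for $\uparrow$;
- if $i\to j$, $i\uparrow i'$ and $j\uparrow j'$, then $i'\to j'$.

(b) $\Pr[i\sim j]=1/9$.

(c) $\mathbb E\big[(2[i\to j]-[i\sim j])\,(2[i\to j']-[i\sim j'])\big]=0$, and likewise for $\uparrow$.

These are linear equations with rational coefficients in the distribution on four points. We claim that good random pictures exist on every $[n]$ iff a tiling exists.

Given a tiling, let each point choose the cell $(a,b)$ independently with probability $2^{-a-b-2}$. Label it with the tile of that cell and its coordinates modulo 3. Let $\sim$ mean "same cell" and let $\mathrm{Adj}$ mean "adjacent cells". Conditions (a) and (b) are immediate. Condition (c) holds because, given the cell of $i$, its two factors are independent with mean zero.

Conversely, suppose good random pictures exist on every $[n]$. Averaging over permutations and taking a limit gives a good exchangeable random picture on $\mathbb N$. By de Finetti's theorem, the sets of $j$ with $i\sim j$, with $i\to j$, and with $i\uparrow j$ almost surely have densities $d_\sim(i)$, $d_\to(i)$ and $d_\uparrow(i)$. Condition (c) says that $2d_\to(i)-d_\sim(i)$ and $2d_\uparrow(i)-d_\sim(i)$ have second moment zero. Condition (b) says that $d_\sim(i)$ has positive mean.

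So some picture satisfies (a) everywhere, satisfies $2d_\to=2d_\uparrow=d_\sim$ everywhere, and has a point with $d_\sim>0$. Call such points *heavy*. The $\to$-successors of a heavy point have positive density and are pairwise $\sim$-related, so all of them are heavy. The same holds for $\uparrow$.

We can therefore choose distinct heavy points $i_{a,b}$ with $i_{a,0}\to i_{a+1,0}$ and $i_{a,b}\uparrow i_{a,b+1}$. The last clause of (a) gives $i_{a,b}\to i_{a+1,b}$ by induction on $b$. The tiles of these points tile the quadrant, which proves the claim.

It remains to describe good random pictures in $\mathcal N_3$. The points are the members of $F$. The sample space is a nonempty set $W$ of atoms with the uniform distribution. Take a variable $E$ of sort $A_2$ for each label and for each of the two relations, and require
$$\begin{aligned}&\forall X\in F.\ |X\cap E|=1&&\text{for a label},\\ &\forall X,Y\in F.\ X=Y\ \vee\ |X\cap Y\cap E|=1&&\text{for a relation}.\end{aligned}$$
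The unique member of each intersection is a set of atoms. Its intersection with $W$ is the event that the label holds at $X$, or that the relation holds between $X$ and $Y$.

For four distinct members of $F$, bounded universal quantifiers over these intersections name all the relevant events. Conditions (a)–(c) then become linear equations over $\mathsf{Int}_1$. Every model of the resulting constraint gives a good random picture on $F$.

In the other direction, if a good random picture on $[n]$ exists, then one exists with rational probabilities. Realize it on a finite uniform space $W$. Add a private atom outside $W$ to each event, so that all these sets are distinct. Let each $E$ consist of the events for its label or relation, and let $X_i$ consist of the events that involve $i$. Then $F=\{X_1,\dots,X_n\}$ gives a model.

So the spectrum is infinite iff a tiling exists. ∎

### C. Undecidability without Stratification

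**Proposition 4.** If the sorts $\mathsf{Int}_1$ and $\mathsf{Int}_2$ are identified, satisfiability in $\mathcal N_2$ is undecidable.

*Proof.* Let $a,b,c$ be positive integers. There is a family of $c$ two-element sets, each joining a point of an $a$-set to a point of a disjoint $b$-set, iff $c\le ab$. There is a family of $a$ pairwise disjoint $b$-subsets of a $c$-set iff $ab\le c$. Both statements can be written as constraints, and together they define $c=ab$. This gives a reduction from Hilbert's tenth problem [28]. ∎

## VI. Conclusion and Future Work

We showed that one can decide whether a Presburger condition on intersection sizes admits arbitrarily large families of finite sets. Under Conditions 1 and 2, and over uninterpreted atoms, this yields the exact spectrum of every bounded universal constraint on sets of sets. Spectra cannot be computed at depth three, or at depth two without Condition 1.

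Our algorithm runs two searches in parallel. We have not bounded its running time or implemented it. Theorem 1 already bounds the number and length of the nondeterministic templates that are needed, so the main task is to bound the integer part of a certificate.

We have not treated interpreted predicates or relation variables on the atoms inside the inner sets, nor families of multisets. For multisets the alphabet $\Sigma$ is infinite, and our finiteness arguments do not apply.

## Appendix

### A. Proof of Lemma 2

We use the following classical fact [24, Chapter 1]. A finite $G_I$-invariant Borel measure on $\Omega$ is a mixture of product measures that are point masses on $I$ and i.i.d. on each interval of $\mathbb Q\setminus I$. Ryll-Nardzewski's theorem gives exchangeability within each interval, conditionally on the other coordinates. De Finetti's theorem for partial exchangeability then gives the mixture.

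We apply this fact on each cylinder and glue the results.

*Reading a step measure from a point.* For a step measure $P$, define $P^\circ$ as follows. Suppose that at $i\in S(P)\setminus J$ both adjacent intervals carry the same vector $p$, and that $p$ gives positive probability to the letter at $i$. Then replace the point mass at $i$ by $p$. Do this at all such $i$.

For $w\in\Omega$, let $p^-(i)$ and $p^+(i)$ be the limiting letter frequencies of $w$ along the sequences $i-1/t$ and $i+1/t$, for $t=1,2,\dots$. Where all these limits exist, let $P_w$ be the following product measure. Its factor at $i$ is $p^+(i)$ if $i\notin J$, $p^-(i)=p^+(i)$ and $p^+(i)(w_i)>0$. Otherwise its factor is the point mass at $w_i$.

The map $w\mapsto P_w$ is Borel. By the strong law of large numbers, for every step measure $P$ we have $P_w=P^\circ$ for $P$-almost every $w$.

*One cylinder.* Let $C\subseteq U$ be a cylinder on $I\supseteq J$. The restriction of $\nu$ to $C$ is finite and $G_I$-invariant. So it equals $\int Q\,d\alpha(Q)$ for a measure $\alpha$ on step measures $Q$ that are concentrated on $C$ and have $S(Q)\subseteq I$. Each such $Q$ satisfies $Q^\circ(C)>0$ and $Q=Q^\circ(\,\cdot\mid C)$.

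Let $\kappa_C$ be the image of $\alpha$ under $Q\mapsto Q^\circ$, multiplied by the density $1/P(C)$. This measure is concentrated on the $P$ with $P(C)>0$ and $S(P)\subseteq I$. For all Borel sets $A\subseteq C$ and $B$,
$$\nu\big(A\cap\{w:P_w\in B\}\big)=\int_BP(A)\,d\kappa_C(P).\tag{3}$$
Taking $A=C$ shows that $\kappa_C$ does not depend on the choice of $\alpha$. The map $Q\mapsto Q^\circ$ commutes with $G_J$, so $\kappa_{gC}=g\kappa_C$ for $g\in G_J$.

*Gluing.* Let $C'\subseteq U$ be another cylinder, on $I'\supseteq J$. Taking $A=C\cap C'$ in (3) shows that $\kappa_C$ and $\kappa_{C'}$ agree on $\{P:P(C\cap C')>0\}$.

Now suppose only that $P(C)>0$ and $P(C')>0$. Choose $g\in G_{S(P)}$ that moves $I\setminus S(P)$ off $I\cup I'$, and put $C''=gC$. Then $C''\subseteq U$ and $P(C'')=P(C)>0$. The positions that $C''$ shares with $C$ or $C'$ lie in $S(P)$, where the factors of $P$ are point masses. Hence $P(C\cap C'')>0$ and $P(C'\cap C'')>0$.

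There are only countably many cylinders $C''$. It follows that $\kappa_C$ and $\kappa_{C'}$ agree on all of $\{P:P(C)>0,\ P(C')>0\}$. The measures $\kappa_C$ therefore glue to one measure $\kappa$ on the union of the sets $\{P:P(C)>0\}$. It is $G_J$-invariant and has both required properties. ∎

### B. Proof of Lemma 3

*A signed average.* For every $r$ and every open interval of $\mathbb Q$, we construct $\mu_0,\dots,\mu_r$ with three properties:

- $\mu_t$ is a finite formal integer combination of increasing sequences of length $t$ in the interval;
- $\mu_0$ is the empty sequence;
- for each $i\in[t]$, deleting the $i$-th entry maps $\mu_t$ to $\mu_{t-1}$.

We use induction on $r$. Choose a point $b$ of the interval. Take such combinations $\alpha_0,\dots,\alpha_{r-1}$ to its left and $\beta_0,\dots,\beta_{r-1}$ to its right. Writing concatenation as a product, put
$$\mu_t=\sum_{j=0}^{t-1}\alpha_j\,b\,\beta_{t-1-j}-\sum_{j=1}^{t-1}\alpha_j\,\beta_{t-j}\qquad(1\le t\le r).$$
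Then $\mu_1=b$. For $t\ge2$, deleting the $i$-th entry turns each of the two sums into the corresponding sum for $t-1$ plus the term $\alpha_{i-1}\beta_{t-i}$. The two extra terms cancel, as required. In particular, the coefficients of each $\mu_t$ sum to 1.

Let $r$ bound all arities in the system, and fix a finite $J_0\subset\mathbb Q$. Choose these combinations in each interval of $\mathbb Q\setminus J_0$. For $|J|\le r$, form a combination $\mu_J$ of sets as follows. Keep $J\cap J_0$, and in each interval containing $t$ points of $J$, replace them by that interval's $\mu_t$.

Given an assignment $x$, define $\bar x(J)=x(\mu_J)$ by linearity. This assignment is $G_{J_0}$-invariant. It uses the values of $x$ on a fixed finite set of indices, and it is integral if $x$ is. The deletion property gives the following.

$(\ast)$ If $\ell$ is a linear form involving at most $r$ indices, then $\ell(\bar x)$ is a combination of values $(g\ell)(x)$, with $g\in G_{J_0}$, whose coefficients sum to 1.

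*Part 1.* Suppose the system is always solvable over $\mathbb Z$. Apply $(\ast)$ with $J_0=\varnothing$ to a solution of an instance large enough to cover the indices used. The result is an integer solution in which $x(J)$ does not depend on $J$. Conversely, such a solution solves every instance. Its existence amounts to a finite system of linear Diophantine equations, which is decidable.

*Part 2.* Write the inequalities as $\ell>0$, and consider all their copies over $\mathbb Q$. We claim that the system is always solvable iff the following data exist:

- a $G$-invariant total preorder $\preceq$ on the copies of the inequalities;
- for each inequality $\ell$ of the system, of arity $r_\ell$, a $G_{[r_\ell]}$-invariant real assignment $x^\ell$ that satisfies all copies of the equations, has $\ell(x^\ell)>0$, and has $\ell'(x^\ell)\ge0$ for all copies $\ell'\preceq\ell$.

There are finitely many invariant preorders, and they can be listed by inspecting order types. Each $x^\ell$ consists of finitely many reals subject to finitely many linear conditions. So the claim yields the required formula.

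Suppose the data exist. Translating by $G$ gives an assignment $x^\ell$ for every copy $\ell$. Rank the copies inside $[n]$ according to $\preceq$, and put
$$x=\sum_\ell M^{\operatorname{rank}\ell}\,x^\ell .$$
This assignment satisfies the equations. For a copy $\ell'$, the terms of rank at least that of $\ell'$ contribute nonnegatively to $\ell'(x)$, and its own term contributes positively. For large $M$ its own term outweighs all terms of smaller rank. So $x$ solves the instance.

Conversely, suppose the system is always solvable. Lemma 1 gives a solution $x$ indexed by $\mathbb Q$ with values in $\mathbb R^*$. Put $\ell'\preceq\ell$ if $\ell'(x)/\ell(x)$ is finite. This is an invariant total preorder.

Fix $\ell$. Choose a real-linear map $\theta:\mathbb R^*\to\mathbb R$ that sends $\gamma$ to the standard part of $\gamma/\ell(x)$ whenever this ratio is finite. The real assignment $\theta\circ x$ satisfies all copies of the equations. For $\ell'\preceq\ell$, the value $(g\ell')(\theta\circ x)$ is the same nonnegative real for all $g\in G_{[r_\ell]}$, by Lemma 1(1). For $\ell'=\ell$ this value is 1. By $(\ast)$ with $J_0=[r_\ell]$, the average of $\theta\circ x$ is the required assignment $x^\ell$. ∎
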